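\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\pcl}{\textsc{pcl}}
\newcommand{\CREG}[2]{\mathrm{CREG}_{#1}(#2)}

\title{A One-Square Proof of the Regret Bound\\
for Part-wise Coactive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Part-wise Coactive Learning elicits preferences over a large combinatorial
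object by asking the user to improve one piece at a time. Its main guarantee,
due to Dragone, Teso, Kumar and Passerini, bounds the average conditional
regret. The known proof estimates the length of the learned weight vector,
separately computes its alignment with the true weights, and joins the two by
the Cauchy--Schwarz inequality. We replace all three steps by the expansion of
one square, after a choice of the unit of utility. The device comes from the
classical perceptron literature. The resulting proof takes a few lines and
uses no lemma. It gives the full theorem, with the number $S$ of features per
part replaced by $\sqrt{S}$. Two small examples show that this bound can be
attained and that its additive term is necessary.
\end{abstract}

\section{Introduction}

A constructive recommender builds its suggestions by combinatorial
optimization, and learns what to optimize from the reactions of its user. In
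Coactive Learning \citep{sj12,sj15} the reaction is an improved version of
the suggestion. Since improving a whole schedule or floor plan is a lot to
ask, \citet{dragone18} introduced \pcl, a variant in which both sides work on
a single part per iteration. Their main result, Theorem~1 of that paper,
bounds the average utility that the user could still gain by editing the part
on display.

The proof of that result follows two quantities through the run: the squared
length of the learned weights, and their inner product with the true weights.
Each is computed once for each of the two kinds of update. The resulting sums
are then recombined, and the two quantities are compared by the
Cauchy--Schwarz inequality. Neither quantity occurs in the statement.

Here we show that neither has to be computed. The learner never sees a
utility value, so the analysis is free to choose the unit in which utility is
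measured. In the right unit, the theorem follows from the fact that the
squared distance between the learned and the true weights is nonnegative. The
algorithm and the assumptions are unchanged.

We first discuss earlier proofs and the origin of the technique. The Method
section recalls \pcl. The Analysis section contains the proof, followed by
two examples on which the proof does not depend.

\section{Related Work}

The scheme of length, alignment and Cauchy--Schwarz goes back to the
perceptron convergence proofs of \citet{block62} and \citet{novikoff62}; see
\citet{mohri13} for a concise account. \citet{sj12} carried it over to
Coactive Learning. \citet{teso17} used it for updates that see only some of
the features, and accounted for the unseen utility gain by an additive term.
The analysis of \citet{dragone18} has the same shape, and is the only earlier
proof of their theorem that we know. The shortest earlier route to it that we
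know is to repeat the proof of \citet[Theorem~1]{sj12} with the unseen gain
as a slack variable. That route still takes all three steps.

A second classical line of work measures the distance to a solution. It
begins with relaxation methods for linear inequalities
\citep{agmon54,motzkin54}. \citet[Section~5.5.2]{duda01} prove perceptron
convergence through the distance to a suitably \emph{rescaled} solution, and
this is the idea we borrow. The same expansion of a squared distance
underlies online gradient descent \citep{zinkevich03}, and our choice of unit
corresponds to tuning the learning rate of the perceptron in the analysis
only \citep{orabona19}. Projected gradient methods have also been applied to
feedback on complete configurations \citep{sj12,barmann18}. We claim no new
principle. Our contribution is to apply the rescaling idea directly to \pcl,
where it merges the three steps into one at no loss in the bound.

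Recent work on online inverse linear optimization obtains cumulative regret
that is logarithmic in the horizon \citep{sakaue26} or independent of it
\citep{cai26}. These bounds depend on the dimension and concern other
algorithms, so they do not give the theorem considered here.

\section{Method}

The model and the algorithm in this section are those of \citet{dragone18}.

\paragraph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm. For
$\va\in\mathbb{R}^m$ and a set of indices $Q$, the vector $\va_Q$ agrees with
$\va$ on $Q$ and is zero elsewhere. Sums over $t$ run from $1$ to $T$.

\paragraph{Setting.} Each feasible configuration $x\in\calX$ has features
$\vphi(x)\in[-D,D]^m$, where $D>0$. Its utility to the user is
$u^*(x)=\inner{\vw^*}{\vphi(x)}$, for an unknown $\vw^*\in\mathbb{R}^m$. As
in the original paper, the maxima below are assumed to be attained.

\paragraph{Parts.} A configuration consists of basic parts $p_1,\dots,p_n$.
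Let $N_p(x)$ be the set of feasible configurations that agree with $x$
outside part $p$. Let $I_p$ be the nonempty set of features that depend on
$p$, so that all other features are constant on $N_p(x)$. We
put\footnote{\citet{dragone18} do not define $S$ explicitly. Their proof uses
it as an upper bound on $|I_p|$ for the selected parts, which is also all
that our proof uses.} $S=\max_p|I_p|$.

\paragraph{Utility decomposition.} Every feature is assigned to the last part
on which it depends. Thus part $p_k$ receives
$J_{p_k}=I_{p_k}\setminus\bigcup_{j>k}I_{p_j}$. Our proof needs only
$J_p\subseteq I_p$.

\begin{algorithm}[ht]
\caption{\label{alg:pcl} The \pcl\ algorithm of \citet{dragone18}.}
\begin{algorithmic}[1]
\State $\vw^1\gets\boldsymbol{0}$, \ $x^0\gets$ any feasible configuration
\For{$t=1,\dots,T$}
  \State Choose a part $p^t$, and let $I^t=I_{p^t}$, $J^t=J_{p^t}$
  \State $x^t\gets$ a maximizer of $\inner{\vw^t}{\vphi(x)_{J^t}}$ over
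         $x\in N_{p^t}(x^{t-1})$ \label{ln:infer}
  \State Receive $\hat{x}^t\in N_{p^t}(x^t)=N_{p^t}(x^{t-1})$ from the user
  \State $\vDelta^t\gets\vphi(\hat{x}^t)-\vphi(x^t)$
  \State \textbf{if} $\inner{\vw^t}{\vDelta^t}\le0$ \textbf{then}
         $\vd^t\gets\vDelta^t$ \textbf{else}
         $\vd^t\gets\vDelta^t_{J^t}$ \label{ln:test}
  \State $\vw^{t+1}\gets\vw^t+\vd^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The \pcl\ algorithm.} Algorithm~\ref{alg:pcl} optimizes one part,
lets the user edit that part, and moves the weights by a step $\vd^t$. Parts
may be chosen, and ties broken, in any way. Since $\vDelta^t$ vanishes
outside $I^t$, the two branches of line~\ref{ln:test} are exactly the
original updates on $I^t$ and on $J^t$.

\section{Analysis}

The \emph{conditional regret} at iteration $t$ is the largest gain available
by editing the selected part:
\[
  r^t=\CREG{p^t}{x^t}=\max_{x\in N_{p^t}(x^t)}u^*(x)-u^*(x^t).
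\]
For $\alpha\in(0,1]$, the user is \emph{conditionally $\alpha$-informative}
if every edit secures at least a fraction $\alpha$ of this gain:
\begin{equation}\label{eq:ai}
  \inner{\vw^*}{\vDelta^t}\ge\alpha r^t .
\end{equation}
The gain that the update leaves out is
\begin{equation}\label{eq:zeta}
  \zeta^t=\inner{\vw^*}{\vDelta^t-\vd^t}.
\end{equation}
This is the signed quantity $\zeta^t$ of \citet{dragone18}: it equals $0$ in
the first branch of line~\ref{ln:test}, and
$\inner{\vw^*}{\vDelta^t_{I^t\setminus J^t}}$ in the second. Their theorem is
the following one with $S$ in place of $\sqrt{S}$, and is implied by it
because $S\ge1$.

\begin{thm}\label{thm:bound}
Every run of \pcl\ of length $T\ge1$ with a conditionally
$\alpha$-informative user satisfies
\[
  \frac1T\sum_t\CREG{p^t}{x^t}
  \le\frac{2D\sqrt{S}\,\norm{\vw^*}}{\alpha\sqrt{T}}
     +\frac1{\alpha T}\sum_t\zeta^t .
\]
\end{thm}

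\begin{proof}
Fix the run and let $R=2D\sqrt{S}$. If $\vw^*=\boldsymbol{0}$, both sides are
zero. Otherwise we may assume $\norm{\vw^*}=R\sqrt{T}$, since multiplying
$\vw^*$ by $c>0$ multiplies both sides of \eqref{eq:ai} and of the claim by
$c$. The claim then reads $\sum_t(\alpha r^t-\zeta^t)\le R^2T$.

Every step satisfies
\[
  \norm{\vd^t}^2\le R^2,\qquad
  \inner{\vw^t}{\vd^t}\le0,\qquad
  \inner{\vw^*}{\vd^t}\ge\alpha r^t-\zeta^t .
\]
The first inequality holds because $\vd^t$ has at most $S$ nonzero entries,
all in $[-2D,2D]$. The second is the test in line~\ref{ln:test} when that
test succeeds, and otherwise says that $\hat{x}^t$ does not beat the
maximizer in line~\ref{ln:infer}. The third is \eqref{eq:ai} minus
\eqref{eq:zeta}.

Now expand a square, collecting the cross terms with $\sum_{s<t}\vd^s=\vw^t$:
\begin{align*}
  0\le\Big\lVert\vw^*-\sum_t\vd^t\Big\rVert^2
  &=\norm{\vw^*}^2+\sum_t\Big(\norm{\vd^t}^2+2\inner{\vw^t}{\vd^t}
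      -2\inner{\vw^*}{\vd^t}\Big)\\
  &\le2R^2T-2\sum_t(\alpha r^t-\zeta^t).\qedhere
\end{align*}
\end{proof}

The short argument gives up nothing in the constant, as we see by adapting
the lower bound construction of \citet{sj12} to parts.

\begin{prop}\label{prop:tight}
For every $D>0$ and all positive integers $S$ and $T$, there are an instance
and a run with $\alpha=1$ for which Theorem~\ref{thm:bound} is an equality.
\end{prop}

\begin{proof}
Take $\calX=\{-1,1\}^T$, with one part per coordinate. Give part $k$ its own
$S$ features, all equal to $Dx_k$, and let every true weight be $1$. Then
$\norm{\vw^*}=\sqrt{ST}$, and $\zeta^t=0$ because no feature is shared.
Select part $t$ at iteration $t$. Its weights are still zero, so the
algorithm may offer the value $-1$, which the user changes to $1$. Both sides
of the bound equal $2DS$.
\end{proof}

\citet{dragone18} go on to infer from their theorem that the average
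conditional regret tends to zero. This inference needs a further hypothesis,
such as $\sum_t\zeta^t=o(T)$, because the additive term cannot be removed in
general.

\begin{prop}\label{prop:zeta}
There are an instance with two parts and an infinite run with $\alpha=1$ such
that $\frac1T\sum_t r^t\ge\frac12$ for every $T$.
\end{prop}

\begin{proof}
Let the first part be $a\in\{-\sqrt2,0,1\}$ and the second $b\in\{1,2\}$.
Take $\vphi(a,b)=(a,b,a^2b)$ and $\vw^*=(0,0,-1)$, so that $J_{p_1}=\{1\}$.
Alternate between the parts, starting with the first, and let the user always
return an optimal edit. For the first part this edit is $a=0$.

Inference on the first part maximizes $w^t_1a$. Break the initial tie in
favor of $a=1$. In either branch of line~\ref{ln:test}, an offer $a$ changes
the first weight by $-a$, while visits to the second part leave it alone. So
for $t\ge2$ we have $w^t_1=j\sqrt2-i$ with integers $i\ge1$ and $j\ge0$,
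which is never zero. Every offer for the first part is therefore $1$ or
$-\sqrt2$, and $r^t=a^2b\ge1$ at every odd $t$. At even $t$ we have
$r^t\ge0$.
\end{proof}

\section{Conclusion}

The conditional regret bound for \pcl\ follows from one normalization and one
nonnegative square. The proof needs no estimate of the length of the learned
weights, no separate sums for the two kinds of update, and no appeal to the
Cauchy--Schwarz inequality. It yields the factor $2D\sqrt{S}$, which is
attained. In view of Proposition~\ref{prop:zeta}, a natural next question is
which decompositions into parts guarantee that the omitted gain
$\sum_t\zeta^t$ is sublinear.

\end{document}
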